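\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mF}{\mathcal{F}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\loss}{loss}

\title{The Exact Horizon Exponent of Sampled Value Iteration\\ for Feature-Based Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampled value iteration estimates each Bellman update from a fresh batch of transitions and returns the greedy strategy of its last iterate. For turn-based stochastic games with $K$ features, regularity constant $L$ and horizon $H=1/(1-\gamma)$, Jia, Yang and Wang proved that it finds an $\epsilon$-optimal strategy from $\tilde{\mathcal O}(KL^2H^7/\epsilon^2)$ samples. We show that its worst-case sample complexity is
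\[
\tilde\Theta\Big(K\,\frac{H^5+(L^2-1)H^6}{\epsilon^2}\Big)
\]
for all $K\ge6$, all $L\ge1$ and all $\epsilon$ up to a constant fraction of $H$. The exponent is therefore $6$ for general features, and $5$ for anchor features and for tabular phased Q-learning. The lower bound holds with a single player and survives averaging of the iterates. Both bounds come from one phenomenon: approximate value iteration amplifies independent, identically distributed errors by $H^{3/2}$, whereas the classical worst-case factor is $H^2$.
\end{abstract}

\section{Introduction}

A two-player turn-based stochastic game (2-TBSG) is a Markov decision process (MDP) in which some states belong to an adversary. When the game is large and can only be simulated, the simplest approach is value iteration with estimated expectations. Each iteration draws new transitions at a few state-action pairs and extends the resulting averages to all other pairs through features. In the tabular case this is the phased Q-learning of Kearns and Singh \cite{KS99}. Yang and Wang \cite{YW19} studied the feature-based version for MDPs, and Jia, Yang and Wang \cite[Algorithm 1]{JYW19} extended it to games.

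Write $H=1/(1-\gamma)$. The guarantee in \cite[Theorem 1]{JYW19} is $\tilde{\mathcal O}(KL^2H^7/\epsilon^2)$ samples, where $K$ is the number of features and $L$ measures how far they extrapolate. Its proof loses a factor $H$ in accuracy twice:
\begin{itemize}
\item the errors of the individual updates add up in the value estimate;
\item the error of the value estimate is magnified by acting greedily.
\end{itemize}
The resulting factor $H^2$ is attained by suitably chosen error sequences \cite{SL12}. The second loss is also the stated reason for the monotonicity technique in the accelerated algorithm of \cite{JYW19}.

Sampling errors, however, are not chosen by an adversary. How many samples does the basic algorithm really need? The answer does not follow from the errors having mean zero. Maximization turns centered noise into a bias, and this bias accumulates over the iterations.

We determine the answer up to logarithmic factors. Put
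\begin{equation}\label{eq:kappa}
\kappa=1+(L^2-1)H .
\end{equation}
Our first result is that $\tilde{\mathcal O}(K\kappa H^5/\epsilon^2)$ samples suffice for the unchanged algorithm. This saves a factor $H$ in general and a factor $H^2$ when $L=1$. The proof does not bound the bias at all. Consecutive iterates have almost the same distribution, so the bias cancels in their difference, and this difference controls the quality of the greedy strategy.

Our second result is a matching lower bound. We construct an MDP with seven states in which sampling noise keeps the value estimates oscillating with period two. A self-loop retains the peaks of this oscillation and comes to look better than it is. The error is systematic, so Polyak--Ruppert averaging does not remove it, however long the algorithm runs. To our knowledge, no matching bounds for the output strategy of this algorithm were known, even for tabular MDPs.

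Section \ref{sec:related} discusses earlier work and Section \ref{sec:prelim} fixes the setting. Section \ref{sec:alg} states the upper bound, and Section \ref{sec:ideas} explains its proof. Section \ref{sec:lower} presents the lower bounds. Complete proofs are in the appendix.

\section{Related Works}\label{sec:related}

The error bound of order $H^2$ for approximate value iteration is classical \cite{SY94,BT96}. It underlies the analysis of fitted value iteration \cite{MS08} and its extension to games \cite{PSPP15}. Scherrer and Lesner \cite{SL12} show that it is tight for deterministic errors, and that non-stationary policies avoid one factor $H$. The choice between a slightly inferior self-loop and an exit, which we use in our examples, is borrowed from these tightness constructions. Other methods benefit from random errors by averaging them inside the recursion \cite{AGK12,V20}. We leave the recursion as it is.

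For feature-based sampled value iteration, the best bound we know of has exponent $7$ \cite{YW19,JYW19}. Under the anchor assumption $L=1$, Wang, Yan and Fan \cite{WYF21} obtain exponent $6$ for the greedy policy of a different algorithm, Q-learning with small step sizes. The analyses of tabular Q-learning in \cite{LCCWC21} and of target Q-learning in \cite{LXY22} concern the accuracy of the value estimate.

Algorithms that reuse samples or reduce variance do better than the one studied here. The accelerated algorithm of \cite{JYW19} has exponent $4$. Exponent $3$ is attained for tabular MDPs and games \cite{AMK13,SWYY20}, for anchor features \cite{YW19,CY20}, and for general linear MDPs at small $\epsilon$ \cite{K23}. Our lower bound is specific to sampled value iteration. It shows that the advantage of these algorithms is real, and measures its size.

Several of our tools have been used before. Sampling-based value iteration is treated as an iteration of random operators in \cite{HJK16}, and convergence of such iterations in distribution is studied in \cite{APPB20}. The coupling of two iterations with shifted starting times is standard for random contractions \cite{DF99}. We also use the total variance argument of \cite{AMK13}, which was adapted to games in \cite{SWYY20}, and Sakhanenko's Gaussian approximation \cite{S84}. The new step is to bound the Bellman residual by showing that each iterate concentrates around its own biased mean.

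\section{Preliminaries}\label{sec:prelim}

\paragraph{Basics of 2-TBSG}
The state set is a disjoint union $\mS=\mS_1\cup\mS_2$. Player 1 acts on $\mS_1$ and maximizes, while Player 2 acts on $\mS_2$ and minimizes. An MDP is a game with $\mS_2=\emptyset$. The set $\mZ$ of state-action pairs is finite but may be arbitrarily large. A pair $z$ has a known reward $r(z)\in[0,1]$ and an unknown next-state distribution $P_z$, from which we can sample. We assume $\gamma\in[1/2,1)$, so that $H\ge2$.

A strategy $\pi=(\pi_1,\pi_2)$ selects one action at each state. We write $V^\pi$ for its expected discounted reward and $v^*$ for the equilibrium value. Define
\[
\loss(\pi)=\max\Big\{\big\|\max_{\bar\pi_1}V^{\bar\pi_1,\pi_2}-v^*\big\|_\infty,\ \big\|v^*-\min_{\bar\pi_2}V^{\pi_1,\bar\pi_2}\big\|_\infty\Big\}.
\]
A strategy is \emph{$\epsilon$-optimal} if its loss is at most $\epsilon$. This is the notion used in \cite{JYW19}.

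For $Q:\mZ\to\R$, let $\val Q(s)$ be $\max_aQ(s,a)$ on $\mS_1$ and $\min_aQ(s,a)$ on $\mS_2$. A strategy that attains these extrema is \emph{greedy} for $Q$. Our results hold for every way of breaking ties.

\paragraph{Features and Probability Transition Model}
We are given \emph{core pairs} $z_1,\dots,z_K$ and, for every $z\in\mZ$, a coefficient vector $\lambda(z)\in\R^K$ with $\|\lambda(z)\|_1\le L$, where $L\ge1$. Set
\[
P_k=P_{z_k},\qquad \tilde P_z=\sum_{k=1}^K\lambda_k(z)P_k,\qquad \xi=\max_{z}\|P_z-\tilde P_z\|_1 .
\]
The model is \emph{exact} if $\xi=0$. In that case the coefficients sum to one, and $L=1$ is the anchor assumption that they are nonnegative. The model is \emph{tabular} if all pairs are core pairs and $\lambda(z_k)$ is the $k$-th unit vector $\mathbf e_k$.

In \cite{JYW19}, one starts from features with $\|\phi(z)\|_1\le1$ whose matrix $\Phi_\mK$ on the core pairs satisfies $\|\Phi_\mK^{-1}\|_\infty\le L$. This fits our setting with $\lambda(z)^T=\phi(z)^T\Phi_\mK^{-1}$, and the model is exact when $P_z$ is linear in $\phi(z)$. Conversely, if $\lambda(z_k)=\mathbf e_k$ for all $k$, then $\phi=\lambda/L$ satisfies these two conditions with the same $L$. All our feature-based examples have this form.

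\paragraph{Notations}
We write $P_zV=\sum_sP_z(s)V(s)$, and $PV$ for the function $z\mapsto P_zV$. The standard deviation of $V$ under $P_k$ is $\sigma_k(V)$. The symbol $\Pi$ denotes pointwise projection onto $[0,H]$, and $x_+=\max\{x,0\}$. We put $L_2=\max_z\|\lambda(z)\|_2$. The letters $c,C$ denote positive universal constants. A tilde on $\mathcal O$ or $\Theta$ hides logarithmic factors in $K,L,H,1/\epsilon,1/\delta$.

\section{Sampled Value Iteration}\label{sec:alg}

\subsection{Algorithm and Parametrization}

Algorithm \ref{alg} is Algorithm 1 of \cite{JYW19}, written in terms of the coefficients $\lambda$. Their parameter vector is $w^{(t)}=\Phi_\mK^{-1}M_t$. The functions $Q_t$ and $V_t$ are evaluated from $M_t$ only when needed. The algorithm uses $KRT$ samples.

\begin{algorithm}[htb]
\caption{Sampled Value Iteration}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} number of iterations $R$ and batch size $T$.
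\State $Q_0\gets r$ and $V_0\gets\val Q_0$.
\For{$t=1,\dots,R$}
\State For each $k$, let $M_t(k)$ be the average of $V_{t-1}$ over $T$ new independent samples from $P_k$.
\State $Q_t(z)\gets r(z)+\gamma\lambda(z)^TM_t$ and $V_t\gets\Pi\val Q_t$.
\EndFor
\State \textbf{Output:} a strategy $\pi$ that is greedy for $Q_R$.
\end{algorithmic}
\end{algorithm}

\subsection{Sample Complexity Analysis}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $R,T\ge1$, $\delta\in(0,1)$ and $\iota=\log(16KRT/\delta)$. With probability at least $1-\delta$, the output of Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:upper}
\loss(\pi)\le CH^2\Big(\sqrt{\frac{\kappa\iota}{T}}+\xi+e^{-R/(2H)}\Big).
\end{equation}
The same bound holds with $L^2+L_2^2H$ in place of $\kappa$.
\end{theorem}

For an exact model and $\epsilon\le H$, take $R=\tilde{\mathcal O}(H)$ and $T=\tilde{\mathcal O}(\kappa H^4/\epsilon^2)$. The output is then $\epsilon$-optimal, and the number of samples is
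\[
\tilde{\mathcal O}\Big(\frac{K\kappa H^5}{\epsilon^2}\Big)=\tilde{\mathcal O}\Big(K\,\frac{H^5+(L^2-1)H^6}{\epsilon^2}\Big).
\]

Theorem \ref{thm:upper} also covers misspecified models. Suppose that each row of $P$ is within $\xi_0$ in $\ell_1$ of a transition model that is linear in $\phi$. Then $\xi\le(1+L)\xi_0$, so misspecification costs $\mathcal O(L\xi_0H^2)$. The corresponding term in \cite{YW19} has order $L\xi_0H^3$. Theorem 3 of \cite{JYW19} obtains order $\xi_0H^2$ by requiring the two models to agree on the core pairs. That is the special case in which $\xi\le\xi_0$.

The second form of the theorem applies to least-squares value iteration, with no regularity assumption on the features.

\begin{corollary}\label{cor:ls}
Suppose that $P_z$ is linear in features $\phi(z)$ that span $\R^d$. There are $2d$ core pairs, possibly repeated and depending only on $\phi$, for which Algorithm \ref{alg} with least-squares coefficients finds an $\epsilon$-optimal strategy with probability $1-\delta$ from $\tilde{\mathcal O}\big((d^2H^5+dH^6)/\epsilon^2\big)$ samples, for every $\epsilon\le H$.
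\end{corollary}

For the same core pairs, the classical argument gives $\tilde{\mathcal O}(d^2H^7/\epsilon^2)$.

\section{Error Propagation with Independent Batches}\label{sec:ideas}

\subsection{Comparing Consecutive Iterates}

We start from the standard fact that a small Bellman residual makes the greedy strategy good for both players.

\begin{lemma}\label{lem:residual}
Let $\pi$ be greedy for $Q$, and let $V$ be either $\val Q$ or $\Pi\val Q$. Then $\loss(\pi)\le2H\|Q-r-\gamma PV\|_\infty$.
\end{lemma}

The residual of $Q_R$ is the error of the last update plus $\gamma P(V_{R-1}-V_R)$. So it is enough to compare $V_R$ with $V_{R-1}$. The benefit of this is easiest to see when the errors do not depend on the iterates.

\begin{proposition}[Independent errors are amplified by $H^{3/2}$]\label{prop:iid}
Let $Q_0=r$ and $Q_t=r+\gamma P\val Q_{t-1}+e_t$, where the random functions $e_t:\mZ\to[-\tau,\tau]$ are independent and identically distributed. Let $\pi$ be greedy for $Q_R$.
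\begin{enumerate}
\item With probability at least $1-\delta$, we have $\loss(\pi)\le C\tau H^{3/2}\sqrt{\log(2|\mS|/\delta)}+2H\gamma^R$.
\item For every $\tau>0$ there are a three-state MDP and such errors for which, whenever $R\ge H$, we have $\loss(\pi)\ge\min\{H/2,\ \tau H^{3/2}/8\}$ with probability at least $3/32$.
\end{enumerate}
\end{proposition}

The errors in part 1 may be biased, and may be arbitrarily dependent across pairs. The proof uses two facts: $\E V_R$ and $\E V_{R-1}$ nearly coincide, and each $V_t(s)$ fluctuates by only $\mathcal O(\tau\sqrt H)$. Three further steps are needed for Theorem \ref{thm:upper}.

\subsection{A Gaussian Surrogate}

In Algorithm \ref{alg}, the distribution of the error depends on the current iterate. We couple $M_t(k)$ with $P_kV_{t-1}+\sigma_k(V_{t-1})g_{t,k}/\sqrt T$, where the $g_{t,k}$ are independent standard Gaussians. The coupling error is $\tilde{\mathcal O}(H/T)$, which stays negligible when summed over the horizon. The surrogate iteration is a composition of independent, identically distributed contractions.

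\subsection{Total Variance along a Mixed Play}

To apply Gaussian concentration, we compare two runs of the surrogate with different noise. Consider the play in which Player 1 is greedy for the first run and Player 2 is greedy for the second. The difference between the runs is bounded by the differences in noise along this play. Along the same play, the values of the first run are nearly a submartingale, so their total discounted variance is $\mathcal O(H^2)$. The noise is generated at the core pairs, and negative coefficients allow the variance there to be larger. This is how $\kappa$ arises. We obtain the Lipschitz constant $5H\sqrt{\kappa/T}$.

\subsection{Removing the Number of States}

We cannot afford a union bound over $\mS$. However, every set $B\subseteq\mS$ satisfies $P_z(B)\le L\sum_kP_k(B)+\xi$ for all $z$. It therefore suffices that the states with a large fluctuation have small mass under the $K$ core distributions. This follows from Markov's inequality.

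\subsection{Putting Together}

For an exact model and large enough $R$, these steps give $\|P(V_R-V_{R-1})\|_\infty=\tilde{\mathcal O}(H\sqrt{\kappa/T})$. The error of the last update is $\tilde{\mathcal O}(HL/\sqrt T)$, which is no larger because $L^2\le\kappa$. Lemma \ref{lem:residual} multiplies both by $2H$.

\section{Lower Bounds for Algorithm \ref{alg}}\label{sec:lower}

Our lower bound allows the output to be computed from an average of the iterates. Call $\theta_1,\dots,\theta_R\ge0$ \emph{admissible} if $\sum_t\theta_t=1$ and $\sum_{t\ge R/2}\theta_t\ge1/2$. The last iterate, the uniform average and all tail averages correspond to admissible weights.

\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal $c>0$ with the following property. Let $K\ge6$, $L\ge1$, $H\ge2$, $0<\epsilon\le cH$ and $R,T\ge1$. Suppose that
\[
R<6H\qquad\text{or}\qquad T\le c\,\kappa H^4/\epsilon^2 .
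\]
Then there is an exact model with $K$ core pairs and $\|\lambda(z)\|_1\le L$ such that, for any fixed admissible weights, the greedy strategy of $\sum_t\theta_tQ_t$ has loss at least $2\epsilon$ with probability at least $1-e^{-cK}$. The model is an MDP, and for $L=1$ it is tabular.
\end{theorem}

Hence any choice of $R$ and $T$ that succeeds with probability greater than $e^{-cK}$ on all such models uses at least $6cK\kappa H^5/\epsilon^2$ samples. This matches Theorem \ref{thm:upper} in $K$, $L$, $H$ and $\epsilon$, up to logarithmic factors.

\begin{proof}[Proof Sketch]
Two states $x,x'$ form a cycle, which is left only rarely, for a good or a bad absorbing state. Each update at $x$ adds noise of order $\sqrt{\kappa H/T}$. Because the cycle has length two, the even and odd iterations accumulate their noise separately. The estimate at $x$ thus alternates between two levels whose distance has order $H\sqrt{\kappa/T}$.

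At a third state $y$, the agent can go to $x$, or stay at a cost $\Delta$ per step. Value iteration at $y$ retains the higher of the two levels, as though the agent could wait for the right moment to leave. If $\Delta$ is a small multiple of $H\sqrt{\kappa/T}$, staying looks better than going, even on average over the iterations. A stationary strategy that stays never leaves, and it loses $\Delta H$. A separate example handles $R<6H$.
\end{proof}

The misspecification term in Theorem \ref{thm:upper} cannot be improved either.

\begin{proposition}\label{prop:mis}
Let $0<\xi\le1/H$. For every algorithm that samples only at the core pairs, there is an MDP with $K=3$, $L=1$ and misspecification $\xi$ on which its loss is at least $\xi H^2/12$ with probability at least $1/2$.
\end{proposition}

\section{Conclusion}

The exponent $7$ in the guarantee of Jia, Yang and Wang for sampled value iteration can be lowered to $6$, and to $5$ under the anchor assumption, but no further. The worst case is the same for one player and for two, and averaging the iterates does not improve it. We have treated a batch size that is the same in all iterations, as in their algorithm. Varying batch sizes and data-dependent output rules are not covered by the lower bound.

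\newpage
\appendix

\section{Proofs of Lemma \ref{lem:residual} and Proposition \ref{prop:iid}}

\begin{proof}[Proof of Lemma \ref{lem:residual}]
Let $\rho=\|Q-r-\gamma PV\|_\infty$, and suppose first that $V=\val Q$. Fix $\bar\pi_2$, and let $z$ be the pair that $(\pi_1,\bar\pi_2)$ selects at $s$. Then
\[
V(s)\le Q(z)\le r(z)+\gamma P_zV+\rho .
\]
Iterating gives $V\le V^{\pi_1,\bar\pi_2}+H\rho$. Together with the same argument for Player 2, this shows
\[
V-H\rho\le\min_{\bar\pi_2}V^{\pi_1,\bar\pi_2}\le v^*\le\max_{\bar\pi_1}V^{\bar\pi_1,\pi_2}\le V+H\rho,
\]
which proves the claim. If $V=\Pi\val Q$, apply the first case to $\Pi Q$. Indeed, $V=\val\Pi Q$, and $\pi$ is greedy for $\Pi Q$. The projection does not increase the residual, because $r+\gamma PV$ takes values in $[0,H]$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:iid}]
Write $V_t=\val Q_t$. For fixed $e_t$, the map $V_{t-1}\mapsto V_t$ is a $\gamma$-contraction in $\|\cdot\|_\infty$.

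\emph{Part 1.} Let $f=V_R-V_{R-1}$. Applying the maps with errors $e_2,\dots,e_R$ to $V_1$ gives $V_R$. Applying the same maps to $V_0$ gives a function distributed as $V_{R-1}$. Since $\|V_1-V_0\|_\infty\le1+\tau$, we get $|\E f(s)|\le\gamma^{R-1}(1+\tau)$.

Changing one $e_j$ changes $V_t$ by at most $2\tau\gamma^{t-j}$ for $t\ge j$. It therefore changes $f(s)$ by at most $8\tau\gamma^{R-j}$, and the squares of these numbers sum to at most $64\tau^2H$. By McDiarmid's inequality and a union bound, with probability at least $1-\delta$,
\[
\|f-\E f\|_\infty\le\tau\sqrt{32H\log(2|\mS|/\delta)} .
\]
The residual of $Q_R$ is $e_R-\gamma Pf$, so Lemma \ref{lem:residual} finishes the proof.

\emph{Part 2.} Take states $x,x',y$. The states $x$ and $x'$ lead to each other with reward $1/2$. At $y$, the action \emph{go} has reward $1/2$ and leads to $x$. The action \emph{stay} has reward $1/2-\Delta$ and leads to $y$, where $\Delta=\min\{1/2,\tau\sqrt H/8\}$. Staying has loss $\Delta H$. Let $e_t$ be uniform on $\{-\tau,\tau\}$ at $x$ and zero elsewhere.

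Put $u_t=V_t(x)-\frac12\sum_{i=0}^t\gamma^i$ and $u_{-1}=0$. Then $u_t=\gamma^2u_{t-2}+e_t(x)$. Since $V_{R-1}(y)\ge\frac12+\gamma V_{R-2}(x)$,
\[
Q_R(y,\text{stay})-Q_R(y,\text{go})\ge-\Delta+\gamma S,\qquad S=\gamma u_{R-2}-u_{R-1}.
\]
Here $S$ is a weighted sum of independent signs, with variance $\tau^2\sum_{i=0}^{R-2}\gamma^{2i}\ge\tau^2H/4$. It is symmetric and satisfies $\E S^4\le3(\E S^2)^2$. By the Paley--Zygmund inequality, $S>\tau\sqrt H/4$ with probability at least $3/32$. On this event the greedy strategy stays.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

\subsection{Notations}

Put
\[
\alpha=\xi+L\sqrt{2\iota/T},\qquad \kappa_*=\min\{\kappa,\ L_2^2H\}.
\]
Since $L^2\le\kappa$, both forms of the theorem follow from
\begin{equation}\label{eq:goal}
\loss(\pi)\le CH^2\Big(\alpha+\sqrt{\kappa_*\iota/T}+e^{-R/(2H)}\Big).
\end{equation}
Every strategy has loss at most $H$, so we may assume that $\alpha\le1/(2H)$.

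For $g\in\R^K$, let $\bar g_k$ be the projection of $g_k$ onto $[-\sqrt{2\iota},\sqrt{2\iota}]$. For $V:\mS\to[0,H]$ define
\begin{align*}
e_z(V,g)&=(\tilde P_z-P_z)V+\frac1{\sqrt T}\sum_k\lambda_k(z)\sigma_k(V)\bar g_k,\\
\mF_gV&=\Pi\val\big(r+\gamma PV+\gamma e(V,g)\big).
\end{align*}
The standard deviation is a seminorm that is bounded by $\|\cdot\|_\infty$. Therefore
\begin{equation}\label{eq:e}
\|e(V,g)-e(V',g)\|_\infty\le\alpha\|V-V'\|_\infty,\qquad \|e(V,g)\|_\infty\le\alpha H\le\tfrac12 .
\end{equation}
The maps $\Pi$ and $\val$ are nonexpansive, and $\gamma(1+\alpha)\le1-1/(2H)$. Hence
\begin{equation}\label{eq:contract}
\|\mF_gV-\mF_gV'\|_\infty\le\Big(1-\frac1{2H}\Big)\|V-V'\|_\infty .
\end{equation}
Given $\mathbf g=(g_1,\dots,g_R)\in\R^{RK}$, the \emph{surrogate iterates} are $U_0=V_0$ and $U_t=\mF_{g_t}U_{t-1}$.

We use two published results.
\begin{itemize}
\item \emph{Gaussian concentration} \cite[Theorem 5.6]{BLM13}. If $\mathbf g$ is a standard Gaussian vector and $f$ is $\ell$-Lipschitz in the Euclidean norm, then $\pr(|f(\mathbf g)-\E f(\mathbf g)|>\ell\sqrt{2\iota})\le2e^{-\iota}$.
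\item \emph{Gaussian approximation} \cite{S84}. There is a universal $c_0>0$ with the following property. Let $X_1,\dots,X_T$ be independent centered variables with $|X_i|\le1$ and common variance $\sigma^2$. Then they can be coupled with a standard Gaussian $g$ so that
\begin{equation}\label{eq:sakh}
\E\exp\Big(c_0\Big|\sum_{i=1}^TX_i-\sqrt T\sigma g\Big|\Big)\le1+T .
\end{equation}
\end{itemize}
The second statement is the case of bounded variables in Sakhanenko's theorem. Its hypothesis, $a\,\E[|X_i|^3e^{a|X_i|}]\le\E X_i^2$, holds here with $a=1/2$. In particular, $c_0$ does not depend on $\sigma$.

\subsection{Coupling with the Surrogate}

\begin{lemma}\label{lem:couple}
Let $h=LH\iota/(c_0T)$. Algorithm \ref{alg} can be coupled with a standard Gaussian vector $\mathbf g$ so that, with probability at least $1-\delta/4$, for all $1\le t\le R$,
\[
\|Q_t-r-\gamma PV_{t-1}-\gamma e(V_{t-1},g_t)\|_\infty\le h,\qquad \|V_t-U_t\|_\infty\le2Hh .
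\]
\end{lemma}

\begin{proof}
We construct $(M_t,g_t)$ one iteration at a time. Given the past, $T(M_t(k)-P_kV_{t-1})/H$ is a sum of $T$ independent centered variables bounded by $1$. Couple it with $g_{t,k}$ as in \eqref{eq:sakh}, independently for different $k$. The conditional law of $g_t$ given the past is standard Gaussian, so $\mathbf g$ is a standard Gaussian vector.

By Markov's inequality and the Gaussian tail bound, the inequalities
\[
\Big|M_t(k)-P_kV_{t-1}-\frac{\sigma_k(V_{t-1})g_{t,k}}{\sqrt T}\Big|\le\frac{H\iota}{c_0T},\qquad |g_{t,k}|\le\sqrt{2\iota}
\]
hold for all $t$ and $k$, except with probability $KR(T+3)e^{-\iota}\le\delta/4$. Multiplying by $\lambda_k(z)$ and summing over $k$ gives the first claim. It follows that $\|V_t-\mF_{g_t}V_{t-1}\|_\infty\le h$. The second claim now follows from \eqref{eq:contract} by induction on $t$.
\end{proof}

\subsection{Sensitivity to the Noise}

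\begin{lemma}\label{lem:lip}
For every $t\le R$ and $s\in\mS$, the map $\mathbf g\mapsto U_t(s)$ is Lipschitz in the Euclidean norm with constant $\ell=5H\sqrt{\kappa_*/T}$.
\end{lemma}

\begin{proof}
Fix deterministic inputs $\mathbf g,\mathbf g'$ with surrogate iterates $U_j,U'_j$. Let
\[
q_j=r+\gamma PU_{j-1}+\gamma e(U_{j-1},g_j),
\]
define $q'_j$ in the same way from $\mathbf g'$, and put $D=\max_{j\le R}\|U_j-U'_j\|_\infty$.

Fix $t\ge1$ and $s$. We define a random play whose index runs down from $t$, starting at $s_t=s$. At $s_j$, choose an action that maximizes $q_j(s_j,\cdot)$ if $s_j\in\mS_1$, and one that minimizes $q'_j(s_j,\cdot)$ if $s_j\in\mS_2$. Call the resulting pair $x_j$, and draw $s_{j-1}\sim P_{x_j}$. Expectations in this proof refer to this play. Whichever player owns $s_j$,
\begin{equation}\label{eq:mixed}
U_j(s_j)\le\Pi q_j(x_j),\qquad U'_j(s_j)\ge\Pi q'_j(x_j).
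\end{equation}

\emph{Step 1: the difference of the two runs.} Let $\nu_j^2=\sum_k\lambda_k(x_j)^2\sigma_k(U_{j-1})^2$. By Cauchy--Schwarz and \eqref{eq:e},
\[
|e_{x_j}(U_{j-1},g_j)-e_{x_j}(U'_{j-1},g'_j)|\le\frac{\nu_j}{\sqrt T}\|g_j-g'_j\|_2+\alpha D .
\]
Since $\Pi$ is monotone and nonexpansive, \eqref{eq:mixed} gives
\[
(U_j-U'_j)_+(s_j)\le\gamma P_{x_j}(U_{j-1}-U'_{j-1})_++\frac{\nu_j}{\sqrt T}\|g_j-g'_j\|_2+\alpha D .
\]
Unroll this inequality down to $U_0=U'_0$, apply Cauchy--Schwarz, and use $\alpha H\le1/2$. We obtain
\begin{equation}\label{eq:unroll}
U_t(s)-U'_t(s)\le\sqrt{\frac\Sigma T}\,\|\mathbf g-\mathbf g'\|_2+\frac D2,\qquad \Sigma=\sum_{j=1}^t\gamma^{t-j}\,\E\nu_j^2 .
\end{equation}

\emph{Step 2: the variance along the play.} Let $m_j=P_{x_j}U_{j-1}\in[0,H]$ and $f_j=(U_{j-1}-m_j)^2$. By \eqref{eq:mixed} and \eqref{eq:e}, $U_j(s_j)\le m_j+2$. Hence $U_j(s_j)^2-m_j^2\le4H$. Writing $p_j=\E U_j(s_j)^2\in[0,H^2]$, we get
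\[
\E P_{x_j}f_j=p_{j-1}-\E m_j^2\le p_{j-1}-p_j+4H .
\]
In the sum $\sum_{j=1}^t\gamma^{t-j}(p_{j-1}-p_j)$, the coefficient of $p_t$ is $-1$. The other coefficients are nonnegative and add up to $1$. Therefore
\begin{equation}\label{eq:totalvar}
\sum_{j=1}^t\gamma^{t-j}\,\E P_{x_j}f_j\le H^2+4H^2=5H^2 .
\end{equation}

\emph{Step 3: the variance at the core pairs.} Abbreviate $\lambda_k=\lambda_k(x_j)$. We have $\sigma_k(U_{j-1})^2\le P_kf_j$ and $0\le f_j\le H^2$. Also $\sum_k\lambda_k$ is the total mass of $\tilde P_{x_j}$, which is at least $1-\xi$. Thus
\[
\frac{\nu_j^2}{L}\le\sum_k|\lambda_k|P_kf_j=\tilde P_{x_j}f_j+\sum_k(|\lambda_k|-\lambda_k)P_kf_j\le P_{x_j}f_j+(L-1+2\xi)H^2 .
\]
By \eqref{eq:totalvar} and $2\xi H\le1$,
\[
\Sigma\le LH^2\big(6+(L-1)H\big)\le6\kappa H^2 .
\]
We also have $\nu_j^2\le L_2^2H^2$, so $\Sigma\le L_2^2H^3$. Together these give $\Sigma\le6\kappa_*H^2$.

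Insert this bound in \eqref{eq:unroll}. The same inequality holds with the two inputs exchanged. Maximizing over $t$ and $s$ gives $D\le2H\sqrt{6\kappa_*/T}\,\|\mathbf g-\mathbf g'\|_2$, and $2\sqrt6\le5$.
\end{proof}

\subsection{Analysis of Consecutive Iterates}

\begin{lemma}\label{lem:consecutive}
If $\mathbf g$ is a standard Gaussian vector, then with probability at least $1-\delta/8$,
\[
\|P(U_R-U_{R-1})\|_\infty\le2He^{-R/(2H)}+2\ell\sqrt{2\iota}+\alpha H .
\]
\end{lemma}

\begin{proof}
Let $f=U_R-U_{R-1}$. We have $U_R=\mF_{g_R}\cdots\mF_{g_2}U_1$, while $\mF_{g_R}\cdots\mF_{g_2}U_0$ has the same distribution as $U_{R-1}$. By \eqref{eq:contract}, for every $s$,
\[
|\E f(s)|\le H\Big(1-\frac1{2H}\Big)^{R-1}\le2He^{-R/(2H)} .
\]
Let $B$ be the random set of states at which $|f(s)|>2He^{-R/(2H)}+2\ell\sqrt{2\iota}$. By Lemma \ref{lem:lip}, each $f(s)$ is $2\ell$-Lipschitz. Hence $\pr(s\in B)\le2e^{-\iota}$, and so $\E\sum_kP_k(B)\le2Ke^{-\iota}$.

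By Markov's inequality, $\sum_kP_k(B)\le1/T$ except with probability $2KTe^{-\iota}\le\delta/8$. On this event $P_z(B)\le L/T+\xi\le\alpha$ for every $z$. Since $|f|\le H$, the states in $B$ contribute at most $\alpha H$ to $|P_zf|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Work on the events of Lemmas \ref{lem:couple} and \ref{lem:consecutive}. By \eqref{eq:e},
\begin{align*}
\|Q_R-r-\gamma PV_R\|_\infty&\le h+\alpha H+\|P(V_R-V_{R-1})\|_\infty\\
&\le(1+4H)h+2\alpha H+2\ell\sqrt{2\iota}+2He^{-R/(2H)} .
\end{align*}
We have $L\sqrt{\iota/T}\le\alpha$ and $H\sqrt{\iota/T}\le\alpha H\le1$. Hence $Hh=LH^2\iota/(c_0T)\le\alpha H/c_0$. Lemma \ref{lem:residual} now gives \eqref{eq:goal}.
\end{proof}

\section{Proof of Corollary \ref{cor:ls}}

We use the determinant exchange argument for volumetric spanners \cite{BMV23}.

\begin{proof}
Choose $z_1,\dots,z_{2d}$, with repetitions allowed, to maximize the determinant of $G=\sum_k\phi(z_k)\phi(z_k)^T$. The least-squares coefficients are $\lambda_k(z)=\phi(z)^TG^{-1}\phi(z_k)$. They satisfy $\sum_k\lambda_k(z)\phi(z_k)=\phi(z)$, so the model is exact.

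Put $\tau(z)=\phi(z)^TG^{-1}\phi(z)=\|\lambda(z)\|_2^2$. Replacing $z_k$ by $z$ multiplies the determinant by $(1+\tau(z))(1-\tau(z_k))+\lambda_k(z)^2$, which must be at most $1$. Sum over $k$ and use $\sum_k\tau(z_k)=d$. This gives $(1+\tau(z))d+\tau(z)\le2d$, so $\tau(z)\le1$.

Thus $L_2\le1$, and we may take $L=\sqrt{2d}$. By the second form of Theorem \ref{thm:upper}, it suffices to take $R=\tilde{\mathcal O}(H)$ and $T=\tilde{\mathcal O}((d+H)H^4/\epsilon^2)$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

It is enough to construct an MDP with at most six core pairs on which the loss is at least $2\epsilon$ with probability bounded below by a universal constant. Indeed, take $\lfloor K/6\rfloor$ disjoint copies, and add absorbing core states until there are $K$ core pairs. The runs on different copies are independent, and the loss is a maximum over states. This gives the probability $1-e^{-cK}$.

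We identify a state that has one action with its state-action pair. We use that $1/4\le\gamma^H\le1/e$ for $H\ge2$. Sections \ref{app:inst}--\ref{app:wrong} treat the case $R\ge6H$ and $T\le c\kappa H^4/\epsilon^2$. Section \ref{app:short} treats the case $R<6H$.

\subsection{The Instance}\label{app:inst}

Set
\[
c_1=2^{-18},\qquad \Delta=\frac{2\epsilon}H,\qquad \sigma=\frac{128\Delta}{c_1},\qquad p=\frac1{16H}.
\]
For small enough $c$ we have $\sigma\le c_1/48$, and hence $\Delta\le1/2$. Let $\eta$ be the largest number in $[0,(L-1)/2]$ for which
\[
v:=\frac{(1+\eta)(p+\eta)}T\le p .
\]
Such a number exists because $\eta=0$ qualifies. Either $v=p$ or $\eta=(L-1)/2$. In the second case $(1+\eta)(p+\eta)\ge p+(L^2-1)/4\ge p\kappa$. In both cases $v\ge p\min\{1,\kappa/T\}$. Define $\beta>0$ by
\[
\sigma^2=\beta^2vH^3/4 .
\]
Then $\beta^2\le64\sigma^2H^{-2}\max\{1,T/\kappa\}$. Since $\sigma=256\epsilon/(c_1H)$ and $T/\kappa\le cH^4/\epsilon^2$, we have $\beta\le1$ for small enough $c$.

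Let $q=(p+\eta)/(1+\eta)\in[p,1)$. The MDP has seven states, with the following pairs.
\begin{center}
\begin{tabular}{lll}
\hline
pair & reward & next state\\
\hline
$\oplus$ & $(1+\beta)/2$ & $\oplus$\\
$\ominus$ & $(1-\beta)/2$ & $\ominus$\\
$o$ & $1/2$ & $x',\oplus,\ominus$ with probabilities $1-q,\ q/2,\ q/2$\\
$x'$ & $1/2$ & $x$\\
$(y,\text{go})$ & $1/2$ & $x$\\
$(y,\text{stay})$ & $1/2-\Delta$ & $y$\\
\hline
$x$ & $1/2$ & $x',\oplus,\ominus$ with probabilities $1-p,\ p/2,\ p/2$\\
\hline
\end{tabular}
\end{center}
The first six pairs are the core pairs, and their coefficients are the unit vectors. For the last pair, put
\[
\lambda(x)=(1+\eta)\mathbf e_o-\frac\eta2(\mathbf e_\oplus+\mathbf e_\ominus).
\]
The model is exact, because $(1+\eta)(1-q)=1-p$ and $(1+\eta)q-\eta=p$. Also $\|\lambda(x)\|_1=1+2\eta\le L$. If $L=1$ then $\eta=0$. We can then delete $o$ and sample at $x$ instead, which makes the model tabular.

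The values of $x$, $x'$ and $y$ all equal $H/2$. The strategy that stays at $y$ has loss $\Delta H=2\epsilon$.

\subsection{Analysis of the Oscillation}

Let $b_t=\frac H2(1-\gamma^{t+1})$, so that $b_0=\frac12$ and $b_t=\frac12+\gamma b_{t-1}$. Put $u_t=V_t(x)-b_t$ for $t\ge0$ and $u_t=0$ for $t<0$. Then $u_0=0$, and
\[
V_t(\oplus)=(1+\beta)b_t,\qquad V_t(\ominus)=(1-\beta)b_t,\qquad V_t(x')=b_t+\gamma u_{t-1}.
\]
Let $N_t',N_t^\oplus,N_t^\ominus$ count the three outcomes in the $t$-th batch at $o$. Define
\[
J=\frac{1+\eta}T,\qquad A_t=JN'_t,\qquad \zeta_t=J(N_t^\oplus-N_t^\ominus),\qquad m_t=\gamma\beta b_{t-1}.
\]
The update at $x$ reads
\begin{equation}\label{eq:u}
u_t=\Pi_t\big(\gamma^2A_tu_{t-2}+m_t\zeta_t\big),
\end{equation}
where $\Pi_t$ is the projection onto $[-b_t,H-b_t]\supseteq[-b_t,b_t]$. Let $\tilde u_t$ satisfy \eqref{eq:u} without the projection, with $\tilde u_t=0$ for $t\le0$.

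The pairs $(A_t,\zeta_t)$ are independent and identically distributed, and $\zeta_t$ is symmetric given $A_t$. Hence $\E\tilde u_t=0$. Moreover, $\tilde u_t$ and $\tilde u_{t-1}$ are independent, since they depend on batches of different parity.

\begin{lemma}\label{lem:osc}
For all $t$ we have $\E u_t^2\le\sigma^2$ and $\E|u_t-\tilde u_t|\le\sigma^2/2$. For $t\ge2H$ we have $\E|\tilde u_t|\ge c_1\sigma$.
\end{lemma}

\begin{proof}
\emph{Moments of one batch.} We have $\E A_t=1-p$ and $\E\zeta_t^2=TJ^2q=v$. In particular, $J^2\le v/p=16Hv\le1$. Each of $\zeta_t$ and $A_t-\E A_t$ is a sum of independent centered terms bounded by $J$, with total variance at most $v$. Any such sum $S$ satisfies
\[
|\E S^3|\le Jv\le v,\qquad \E S^4\le3v^2+J^2v\le18Hv^2\le2v .
\]
It follows that $\E A_t^2\le1+v$ and $\E A_t^4\le1+12v$, both of which are at most $1+1/H\le1/\gamma$. Also $\E A_t^2\ge(1-p)^2\ge\gamma$. Finally, $A_t^2\le2+2(A_t-\E A_t)^2$, so Cauchy--Schwarz gives $\E A_t^2\zeta_t^2\le6v$.

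\emph{Second and fourth moments.} Terms that are odd in $\zeta_t$ have mean zero. Hence
\begin{equation}\label{eq:second}
\E\tilde u_t^2=\gamma^4\,\E A_t^2\ \E\tilde u_{t-2}^2+m_t^2v,\qquad \gamma^5\le\gamma^4\,\E A_t^2\le\gamma .
\end{equation}
The numbers $m_t$ increase and satisfy $m_t\le\beta b_t\le\beta H/2$. Thus $m_t^2v\le\sigma^2/H$, and
\begin{equation}\label{eq:secondbound}
\E\tilde u_t^2\le Hm_t^2v\le\sigma^2(2b_t/H)^2\le\sigma^2 .
\end{equation}
The projection $\Pi_t$ does not increase absolute values. So the recursion in \eqref{eq:second} holds for $u_t$ as an upper bound, and $\E u_t^2\le\sigma^2$ as well. In the same way,
\[
\E\tilde u_t^4\le\gamma\,\E\tilde u_{t-2}^4+36m_t^2v\sigma^2+18H(m_t^2v)^2\le\gamma\,\E\tilde u_{t-2}^4+\frac{54\sigma^4}H .
\]
Therefore $\E\tilde u_t^4\le54\sigma^4$.

\emph{The first absolute moment.} Let $t\ge2H$. For each integer $0\le i\le H/2$ we have $m_{t-2i}\ge\beta H/8$ and $\gamma^{5i}\ge1/32$. By \eqref{eq:second},
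\[
\E\tilde u_t^2\ge\frac H2\cdot\frac1{32}\cdot\frac{\beta^2H^2v}{64}=2^{-10}\sigma^2 .
\]
H\"older's inequality gives $\E|\tilde u_t|\ge(\E\tilde u_t^2)^{3/2}(\E\tilde u_t^4)^{-1/2}\ge2^{-18}\sigma$.

\emph{The effect of the projection.} Comparing both $u_t$ and $\tilde u_t$ with $\Pi_t\tilde u_t$, we find
\[
|u_t-\tilde u_t|\le\gamma^2A_t|u_{t-2}-\tilde u_{t-2}|+(|\tilde u_t|-b_t)_+ .
\]
The last term is at most $\tilde u_t^2/(4b_t)$, whose mean is at most $\sigma^2/(2H)$ by \eqref{eq:secondbound}. The factor $A_t$ is independent of the past and has mean at most $1$. Induction on $t$ now gives $\E|u_t-\tilde u_t|\le\sigma^2/2$.
\end{proof}

\subsection{Analysis of the Greedy Action}\label{app:wrong}

Put $w_t=V_t(y)-b_t$. Both actions at $y$ are deterministic core pairs, so the projection is inactive there. Thus $w_0=0$ and $w_t=\max\{\gamma u_{t-1},\ \gamma w_{t-1}-\Delta\}$. In particular, for all $t\ge0$,
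\[
w_t\ge\max\{\gamma u_{t-1},\ \gamma^2u_{t-2}\}-\Delta .
\]
Since $Q_t(y,\text{stay})-Q_t(y,\text{go})=-\Delta+\gamma(w_{t-1}-u_{t-1})$, we obtain
\begin{equation}\label{eq:gap}
\sum_t\theta_t\big(Q_t(y,\text{stay})-Q_t(y,\text{go})\big)\ge W-2\Delta,
\end{equation}
where
\[
W=\gamma\sum_t\theta_t\Big(\max\{\gamma u_{t-2},\ \gamma^2u_{t-3}\}-u_{t-1}\Big).
\]

Let $\tilde W$ be the same expression with $\tilde u$ in place of $u$. Independent centered variables $X,Y$ satisfy $\E\max\{X,Y\}=\frac12\E|X-Y|\ge\frac12\E|X|$. At least half of the weight lies on indices $t\ge R/2\ge3H$, and for these $t-2\ge2H$. By Lemma \ref{lem:osc},
\[
\E\tilde W\ge\frac{\gamma^2}2\sum_t\theta_t\,\E|\tilde u_{t-2}|\ge\frac{c_1\sigma}{16}.
\]
The same lemma gives $\E|W-\tilde W|\le\frac32\sigma^2\le c_1\sigma/32$ and $\E W^2\le9\sigma^2$. Recall that $2\Delta=c_1\sigma/64$. By Cauchy--Schwarz,
\[
\frac{c_1\sigma}{32}\le\E W\le\frac{c_1\sigma}{64}+3\sigma\sqrt{\pr(W>2\Delta)} .
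\]
Hence $\pr(W>2\Delta)\ge(c_1/192)^2$. On this event, \eqref{eq:gap} shows that the greedy strategy stays at $y$, and its loss is $2\epsilon$.

\subsection{Runs with Few Iterations}\label{app:short}

Now let $R<6H$, and put $\Delta=4\epsilon/H$. For small enough $c$ we have $\Delta\le4^{-7}$. Consider the following tabular MDP with five pairs.
\begin{itemize}
\item The state $\ominus$ is absorbing with reward $0$.
\item The state $\oplus$ is absorbing with reward $1/(1+\gamma)+\Delta$.
\item The state $x$ has reward $1$. It returns to itself with probability $\gamma$ and otherwise moves to $\ominus$.
\item The state $y$ has two actions of reward $0$, which lead to $x$ and to $\oplus$.
\end{itemize}
Since $v^*(x)=H/(1+\gamma)$, moving from $y$ to $x$ has loss $\gamma\Delta H\ge2\epsilon$.

The projection is inactive in a tabular model, and the batches are independent. Hence $\E V_{t-1}(x)=\sum_{i<t}\gamma^{2i}$. Let $G_t=\gamma(V_{t-1}(x)-V_{t-1}(\oplus))$ be the advantage of the wrong action in $Q_t$, and let $B_t=\gamma H(1-\gamma^t)>0$. Then $G_t\le B_t$ always. Since $\gamma^t\ge4^{-6}$ for $t\le R$,
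\[
\E G_t=B_t\Big(\frac{\gamma^t}{1+\gamma}-\Delta\Big)\ge4^{-7}B_t .
\]
It follows that $\sum_t\theta_tG_t>0$ with probability at least $4^{-7}$. On this event the greedy strategy moves to $x$. This completes the proof of Theorem \ref{thm:lower}. \qed

\section{Proof of Proposition \ref{prop:mis}}

\begin{proof}
The core pairs are two absorbing states $\oplus$ and $\ominus$, with rewards $1$ and $0$, and a state $o$ that leads to $y$. All other rewards equal $1/2$. At $y$, the action \emph{go} leads to $\oplus$ or $\ominus$ with equal probability and has coefficients $(\mathbf e_\oplus+\mathbf e_\ominus)/2$. Its value is $H/2$.

The action \emph{stay} has coefficients $\mathbf e_o$ and returns to $y$ with probability $1-\xi/2$. The remaining probability goes to $\oplus$ in one model and to $\ominus$ in the other. Both models have misspecification $\xi$. The value of always staying is
\[
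\frac H2\pm\frac{\gamma\xi H/4}{1-\gamma+\gamma\xi/2},
\]
with opposite signs in the two models. For $\xi\le1/H$, the fraction is at least $\xi H^2/12$. The two models have the same core distributions, so the output of the algorithm has the same law in both. In one of them it chooses the wrong action at $y$ with probability at least $1/2$.
\end{proof}

\end{document}
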